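# ONE TRIANGLE REDUCES ENDPOINT DATA TO A SINGLE SCALAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multilinear extension of a game on $g$ players has a value and a gradient at the empty and at the full coalition, $2g+2$ numbers in all. The main theorem of *Endpoint Sensitivities Guide Limited-Query Shapley Regression* says that only one combination of them survives modulo quadratic games, so they cannot single out a game's own cubic direction. Its proof combines a dividend expansion, an explicit interpolating game and the classification of the one-dimensional real characters of the symmetric group. We prove all five parts without these ingredients. We ask which linear functionals of endpoint data vanish on quadratic games, and the three pairs in a triangle of players force the answer. This one computation finds the surviving scalar, proves that it is invariant and proves that nothing else is.

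## 1 INTRODUCTION

A coalition game is a multilinear polynomial in the indicators of its players (Owen, 1972), and polynomial Shapley regression approximates it by a polynomial of low degree (Fumagalli et al., 2026). A regression that can afford all quadratic terms and one cubic term has to choose that term. Anonymous (2026, Theorem 1) shows that the game's own endpoint values and gradients are no guide to this choice, and that paper therefore turns to the derivatives of the explained model. We call its result the *endpoint theorem*.

Eight players illustrate what must be proved. Their endpoint data have 18 coordinates and a quadratic game has 37 coefficients, yet the endpoint data of quadratic games fill exactly 17 dimensions. The original proof obtains the two bounds on this dimension separately. It expands a general game to verify one linear relation, then constructs a quadratic game for each tuple that satisfies the relation.

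**Problem.** *Can one computation give both bounds, without expanding a general game or constructing an interpolant?*

### 1.1 Our Results

Lemma A.1 is such a computation. A linear functional vanishes on quadratic games exactly when it vanishes on $1$, $y_i$ and $y_iy_j$. The last condition says that any two of its full-coalition gradient weights have the same sum. Three numbers with equal pairwise sums are equal, and this determines the functional up to scale.

The first three parts of the endpoint theorem follow by linearity. The last two follow because the functional ignores the names of the players. The proof, given in full in Appendix A, has the original hypotheses and conclusions and relies on none of the works cited here. Appendix B shows that the same argument tolerates a weaker hypothesis, with $g$ suitably chosen pair terms in place of all $\binom g2$.

### 1.2 Related Work

The theorem and its definitions are due to Anonymous (2026), whose Appendix A is the only earlier complete proof we know. We keep that proof's passage from (ii) to (iii), its test games $y_1y_2y_3$ and $y_1y_2y_4$, and its reduction of (v) to a permutation-invariant line. It also observes that a transposition fixes a triple, in order to exclude the sign character. We apply that observation directly, so characters are not needed.

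The Shapley value of a quadratic game is the average of a player's first and last marginal contributions (Deng & Papadimitriou, 1994; Hu & Wang, 2023), and summing over players gives part (i). Uribarri & Matakos (2026, Theorem 4) compute the efficiency gap of this average on a general game, which is $-D(v)$ in the notation below. These results supply the relation, whereas part (ii) also needs the fact that there is no other.

The triangle argument is standard for unsigned incidence matrices of graphs, whose rank is the number of vertices minus the number of bipartite components. That formula is due to van Nuffelen (see Zaslavsky, 2013, Section IV.F). In cooperative game theory, Fried (2026, Remark 3.3 and Lemma 4.1) uses the full rank of the triangle and a short argument with vanishing linear forms to count the information carried by semivalues. Our contribution is to reduce the endpoint theorem to this elementary argument.

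## 2 ENDPOINT DATA AND THE RULES THAT READ THEM

### 2.1 Games and Endpoint Data

Let $N=\{1,\dots,g\}$, write $\mathbf 1_S$ for the indicator vector of $S\subseteq N$, and put $\mathbf 1=\mathbf 1_N$. We identify a game $v:2^N\to\mathbb R$ with the unique multilinear polynomial

$$v(y)=\sum_{A\subseteq N}\mu_v(A)\prod_{i\in A}y_i$$

that equals $v(S)$ at each $\mathbf 1_S$. Its coefficients are called dividends. The *quadratic games* $\mathcal G_{\le2}$ are those of degree at most two. The vector $\hom_3(v)=(\mu_v(T))_{|T|=3}$ lists the cubic coefficients, which all equal one for $e_3=\sum_{i<j<k}y_iy_jy_k$.

*Endpoint data* are tuples $(v_0,v_1,K_0,K_1)$ in $V=\mathbb R\times\mathbb R\times\mathbb R^g\times\mathbb R^g$. Define the linear maps

$$\mathcal E(v)=\big(v(0),\,v(\mathbf 1),\,\nabla v(0),\,\nabla v(\mathbf 1)\big),\qquad D(v_0,v_1,K_0,K_1)=v_1-v_0-\tfrac12\sum_i(K_{0i}+K_{1i}),$$

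and abbreviate $D(\mathcal E(v))$ to $D(v)$.

A permutation $\pi\in\mathfrak S_g$ acts on games by $(\pi\cdot v)(S)=v(\pi^{-1}(S))$, which renames each variable $y_i$ as $y_{\pi(i)}$. It acts on cubic coefficient vectors by $(\pi\cdot c)_T=c_{\pi^{-1}(T)}$.

### 2.2 The Endpoint Theorem

An *endpoint rule* is any function $\Lambda$ on endpoint data, with no linearity or continuity assumed. Call it *quadratic-invariant* when $\Lambda(\mathcal E(v+b))=\Lambda(\mathcal E(v))$ for all games $v$ and all $b\in\mathcal G_{\le2}$. Call it *equivariant* when $\Lambda(\mathcal E(\pi\cdot v))=\pi\cdot\Lambda(\mathcal E(v))$ for all $v$ and $\pi$.

**Theorem 1** (Endpoint theorem; Anonymous, 2026). *For $g\ge3$ the following hold.*

*(i) Adding a quadratic game to $v$ does not change $D(v)$.*

*(ii) Two games satisfy $D(v)=D(v')$ exactly when $\mathcal E(v)-\mathcal E(v')\in\mathcal E(\mathcal G_{\le2})$.*

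*(iii) A quadratic-invariant endpoint rule is a function of $D$ alone.*

*(iv) When $g\ge4$, each quadratic-invariant endpoint rule fails to return $\operatorname{span}\{\hom_3(v)\}$ on some game $v$ with $\hom_3(v)\ne0$.*

*(v) The only nonzero line of cubic coefficients that a quadratic-invariant, equivariant endpoint rule can return is $\operatorname{span}\{\hom_3(e_3)\}$.*

Informally, a rule that ignores quadratic games sees one number, and that number cannot tell the players apart. Appendix A proves the theorem by showing that the endpoint data of quadratic games form the hyperplane $D=0$.

## 3 DISCUSSION

The original proof derives the uniqueness of $D$ as a corollary of its interpolation formula. Uniqueness is easier to prove than that formula, and it implies that an interpolant exists. Reversing the order removes most of the calculation, as Table 1 records.

| Step | Anonymous (2026) | Here |
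|---|---|---|
| $D$ vanishes on quadratic games | Expand $D$ in the dividends of a general game | Lemma A.1, using three types of monomial |
| $D=0$ is the only constraint | Give a closed formula for $\binom g2$ pair coefficients, then compute their row sums and total | The same lemma, with no further work |
| Relabeling preserves $D$ | Reindex the dividends and apply the chain rule | Rename the variables |
| The invariant line is unique | Classify the one-dimensional real characters of $\mathfrak S_g$, then treat two cases | A transposition fixes a nonzero coordinate |

Table 1: The two proofs, step by step.

Only the constant, linear and pair monomials and one cubic monomial have their endpoint data computed. The two formulas that the proof avoids, for $D$ in dividends and for an interpolant, remain useful in their own right, and Appendix B gives short versions of both. The estimator of Anonymous (2026) and its guarantees are separate results that we do not revisit.

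## A PROOF OF THE ENDPOINT THEOREM

This appendix contains the whole proof of Theorem 1. It uses two textbook facts. A subspace of a finite-dimensional space is the common kernel of the linear functionals that vanish on it, and transpositions generate $\mathfrak S_g$.

### A.1 The Triangle

**Lemma A.1.** *If $g\ge3$, then $\mathcal E(\mathcal G_{\le2})=\ker D$.*

*Proof.* Write a general linear functional on $V$ as $\ell=\alpha v_0+\beta v_1-\sum_i(s_iK_{0i}+t_iK_{1i})$. The monomials that span $\mathcal G_{\le2}$ have the endpoint data on the left, and $\ell$ vanishes on them under the conditions on the right:

$$\begin{aligned}
\mathcal E(1)&=(1,1,0,0), &\qquad \alpha+\beta&=0,\\
\mathcal E(y_i)&=(0,1,\mathbf 1_{\{i\}},\mathbf 1_{\{i\}}), & s_i+t_i&=\beta,\\
\mathcal E(y_iy_j)&=(0,1,0,\mathbf 1_{\{i,j\}}), & t_i+t_j&=\beta\quad(i\ne j).
\end{aligned}\tag{A.1}$$

Each $i$ lies in a triple $\{i,j,k\}$, so the last condition gives

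$$2t_i=(t_i+t_j)+(t_i+t_k)-(t_j+t_k)=\beta.$$

The conditions therefore hold exactly when $\alpha=-\beta$ and $s_i=t_i=\beta/2$ for all $i$, that is, when $\ell=\beta D$. The functionals vanishing on $\mathcal E(\mathcal G_{\le2})$ are thus the multiples of $D$, and their common kernel is $\ker D$. □

### A.2 Proof of Parts (i) to (iii)

Parts (i) and (ii) are immediate from Lemma A.1, since $\mathcal E$ and $D$ are linear.

For (iii), let $\Lambda$ be quadratic-invariant. If $D(v)=D(v')$, then (ii) gives $\mathcal E(v)=\mathcal E(v'+b)$ for a quadratic $b$, so $\Lambda(\mathcal E(v))=\Lambda(\mathcal E(v'))$. This covers every tuple in $V$, because $\mathcal E$ is onto: its image is a subspace containing the hyperplane $\ker D$ and the point $\mathcal E(y_1y_2y_3)=(0,1,0,\mathbf 1_{\{1,2,3\}})$, at which $D=-\frac12$. □

### A.3 Proof of Parts (iv) and (v)

Renaming the variables preserves the values at $0$ and $\mathbf 1$ and permutes the entries of the two gradients, so it preserves $D$. By (iii), a quadratic-invariant rule satisfies

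$$\Lambda(\mathcal E(\pi\cdot v))=\Lambda(\mathcal E(v))\qquad\text{for all }v\text{ and }\pi.\tag{A.2}$$

For (iv), the rule gives the same output on $y_1y_2y_3$ and on its relabeling $y_1y_2y_4$. Their cubic coefficients span different lines, so it fails on at least one of them.

For (v), suppose the rule is also equivariant and returns $\operatorname{span}\{c\}$ with $c\ne0$. By (A.2), every permutation preserves this line, and so multiplies $c$ by a nonzero scalar. Any triple can be moved to any other, so one zero coordinate would force $c=0$. Hence no coordinate is zero. A transposition $(i\ j)$ leaves the coordinate at a triple $\{i,j,k\}$ unchanged, so its scalar is $1$. Thus all transpositions fix $c$, hence all permutations do, and the coordinates of $c$ are equal. The line is $\operatorname{span}\{\hom_3(e_3)\}$. □

## B EXPLICIT FORMULAS AND FEWER PAIRS

Nothing in this appendix is needed for Theorem 1. We continue to assume $g\ge3$.

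### B.1 Dividends and an Interpolant

For $|A|\ge2$ the monomial $\prod_{i\in A}y_i$ has endpoint data $(0,1,0,\mathbf 1_A)$. With part (i), linearity recovers the formula of Anonymous (2026),

$$D(v)=\sum_{|A|\ge3}\Big(1-\frac{|A|}2\Big)\mu_v(A).$$

The triangle also supplies an interpolant. For each $i$ choose two other players $j,k$ and put $\sigma_i=y_iy_j+y_iy_k-y_jy_k$. By (A.1), $\mathcal E(\sigma_i)=(0,1,0,2\cdot\mathbf 1_{\{i\}})$. Given $x=(v_0,v_1,K_0,K_1)\in V$, the quadratic game

$$b=v_0+\sum_iK_{0i}\,y_i+\tfrac12\sum_i(K_{1i}-K_{0i})\,\sigma_i$$

therefore has $\mathcal E(b)=(v_0,\,v_1-D(x),\,K_0,\,K_1)$. It realizes $x$ whenever $D(x)=0$, using at most $3g$ pair terms.

### B.2 Which Pairs Are Needed

For a simple graph $\Gamma$ on $N$, let $\mathcal G_\Gamma$ be spanned by $1$, the $y_i$, and the $y_iy_j$ with $\{i,j\}$ an edge. Let $r$ be the number of bipartite components of $\Gamma$, counting isolated vertices.

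**Proposition B.1.** *The space $\mathcal E(\mathcal G_\Gamma)$ has codimension $1+r$ in $V$. Theorem 1 holds with $\mathcal G_\Gamma$ in place of $\mathcal G_{\le2}$, including in the definition of invariance, if and only if $r=0$.*

*Proof.* Impose the last condition of (A.1) only on edges, and put $z_i=t_i-\beta/2$. The first two conditions determine $\alpha$ and the $s_i$ from $\beta$ and $z$, the number $\beta$ is free, and the last condition says that $z_i=-z_j$ on every edge. This leaves one free parameter on a bipartite component and forces $z=0$ on a component with an odd cycle. The vanishing functionals therefore form a space of dimension $1+r$, which contains $D$.

If $r=0$, then $\mathcal E(\mathcal G_\Gamma)=\ker D$, which is all that Sections A.2 and A.3 use about quadratic games. If $r>0$, some $x\in\ker D$ lies outside $\mathcal E(\mathcal G_\Gamma)$. Since $\mathcal E$ is onto, $x=\mathcal E(v)$ for a game $v$, and (ii) fails for $v$ and $v'=0$. □

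A triangle with each remaining player joined to one of its corners has $g$ edges and $r=0$. A graph with fewer than $g$ edges has a component that is a tree, so $r>0$. The least number of pair terms for which the endpoint theorem holds is therefore exactly $g$.
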